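# A Jury Theorem for No-Regret Voters in Common-Interest Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In epistemic participatory budgeting (PB), agents share a utility function but see only noisy signals of project quality. Han, Ivaniuk, Elkind and Xia showed that if agents simply vote their signals, no rule guarantees more than half of the optimal utility, even with binary qualities. We give a randomized, anonymous rule that uses ordinary approval ballots and knows neither the prior nor the signal probabilities. Suppose that each project has at most three possible qualities, and that higher quality makes a positive signal more likely. Then, for arbitrary costs, *every* Bayes–Nash equilibrium and *every* coarse correlated equilibrium funds an optimal set with probability tending to 1 as the electorate grows. Any number of qualities is allowed if agents share signals in groups of suitable constant size.

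For binary qualities, polynomially many agents obtain nearly optimal expected utility, even if they are bandit learners and an adversary chooses the qualities. With at most three qualities, the Bayes–Nash guarantee needs only a fixed fraction above one half of the agents to share the utility function. We also prove two limits. No mechanism that always spends the budget has these guarantees. With four qualities and unshared binary signals, no anonymous mechanism has the guarantee for coarse correlated equilibria.

## 1 Introduction

Residents who vote on a budget seldom know how well the proposed projects will work. Han et al. [2026] modeled this by giving each project a hidden quality and each voter a noisy impression of it. They proved that standard rules find the best projects when costs are equal, impressions are comparable across projects, and everybody votes their impressions. They also found two obstacles. With unequal costs, no rule guarantees more than half of the optimum to such voters. And under approval voting, this behavior is rarely an equilibrium, even with two projects.

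**Example 1.** A town can fund one large project or many small ones. Sixty percent of the residents think well of the large project, and forty percent think well of each small one. If residents are easily impressed, forty percent means that the small projects are worthless. If they are skeptical, it may mean that all of them are good. The rule sees the same impressions in both cases. This is the construction behind the bound of one half.

Residents could correct for their own skepticism, by calculation or by experience. The difficulty is that they need not settle on the right correction. Standard rules have equilibria in which everyone ignores their signal, and learning agents need not reach a Bayes–Nash equilibrium at all. We therefore ask:

<p align="center"><b>Can a PB rule reveal the best projects whenever no voter regrets how she votes?</b></p>

### 1.1 Our Contribution

**The rule (Section 3).** *Smoothed Net Approval* (SNA) usually draws a feasible set at random, strongly favoring sets with many approvals and few disapprovals. With vanishing probability it runs a side lottery, which may leave the budget unspent. We analyze it under a condition called *calibration*: there is some way of voting that makes the expected margins proportional to the projects' utilities. Nobody has to know or follow this way of voting. For binary signals whose probabilities increase with quality, the condition holds if each project has at most three possible qualities, or if agents share signals in groups of suitable constant size (Proposition 1).

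**A jury theorem (Section 4).** For $m$ projects and $n$ agents with a common utility, calibration of strength $\lambda$ guarantees a $1-O(m^{17/4}\lambda^{-1}n^{-1/6})$ fraction of the expected optimum in every play without regret (Theorem 1). The bound does not depend on the prior. For binary qualities, it applies to agents who learn only from the realized utility of past budgets (Corollary 1).

**Strategic behavior (Section 5).** In the two cases above, every coarse correlated equilibrium is asymptotically optimal (Corollary 2). This includes the environments used to prove the bound of one half. With at most three qualities, a common-interest majority of any fixed share above one half gets its optimum in every Bayes–Nash equilibrium, whatever the other agents want (Theorem 2).

**Limits (Section 6).** The option of leaving money unspent is necessary, even with two projects and binary qualities (Theorem 3). For coarse correlated equilibria and unshared binary signals, three qualities is the exact limit. With four, there is an environment in which every anonymous mechanism fails, even one that knows the environment and uses richer ballots (Theorem 4).

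### 1.2 Related Work and Discussion

**Existence of good equilibria.** Austen-Smith and Banks [1996] showed that voting one's signal need not be rational. McLennan [1998] observed that, with common interests, the best strategy profile is an equilibrium. For many alternatives, Chierichetti and Kleinberg [2014] construct profiles that identify the truth, and Barelli et al. [2022] characterize when scoring rules admit them. Calibration is a cardinal version of the linear refinement condition of Barelli et al. These results concern the best equilibrium, and inefficient ones can coexist with it [Goertz and Maniquet, 2013].

**Guarantees for many equilibria.** For two alternatives, Feddersen and Pesendorfer [1997] treat symmetric undominated equilibria with diverse preferences. Han et al. [2023; 2025] treat approximate strong equilibria, in which coalitions can deviate together. We allow exponentially many outcomes and use only individual deviations. In return, we need a common utility and the option of funding nothing. We know of no earlier jury theorem for coarse correlated equilibria or no-regret play.

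**Techniques.** We follow the smoothness approach to the price of anarchy [Roughgarden, 2015; Hartline et al., 2015], in a first-order form close to local smoothness [Roughgarden and Schoppmann, 2015]. The main stage of SNA is the exponential mechanism [McSherry and Talwar, 2007], and one term of its side lottery adapts the spherical scoring rule [Gneiting and Raftery, 2007]. Rare lotteries are a known source of incentives, both in virtual implementation [Abreu and Matsushima, 1992] and in large elections [Núñez and Pivato, 2019]. Those works make truthful reports optimal. That would not suffice here, because reported signals do not identify the qualities.

## 2 Preliminaries

We use the model of Han et al. [2026], except that priors may be correlated. There are $n$ agents and $m\ge2$ projects, with costs $c_j>0$ and a budget $B\ge\max_jc_j$. Let $\alpha=\max_jc_j/\min_jc_j$. The family $\mathcal W$ of feasible sets consists of the sets of total cost at most $B$. It contains $\emptyset$ and all singletons. We write $\|\cdot\|$ for the Euclidean norm.

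**Qualities and utility.** Project $j$ has a hidden quality $L_j$ in a set $\mathcal L_j\subseteq\{0,\dots,\bar\ell\}$ of *possible qualities*. Its utility is $u_j=w_jL_j$, where $w_j=1$ for *normal utility* and $w_j=c_j$ for *cost-proportional utility*. All agents value a set $W$ at $v(W)=\sum_{j\in W}u_j$. Let $\mathrm{OPT}=\max_{W\in\mathcal W}v(W)$. Since singletons are feasible, $\|u\|\le\sqrt m\,\mathrm{OPT}$.

**Signals.** Agent $i$ observes a signal $S_i$. Signals are *standard* if $S_i\in\{0,1\}^m$ and, given $L$, all the bits are independent, with $\Pr[S_{ij}=1]=Q_j^{L_j}$. They are *increasing* if each $Q_j^\ell$ strictly increases with $\ell$. They are *quality dominant* if moreover $Q_j^\ell>Q_{j'}^{\ell'}$ whenever $\ell>\ell'$. Theorem 1 allows arbitrary finite signal sets and any joint distribution given $L$.

**Ballots and equilibria.** A ballot consists of *marks* $y_{ij}\in\{-1,1\}$, where $1$ means approval. A strategy maps signals to distributions over ballots.

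Fix a prior on $L$. A *coarse correlated equilibrium* (CCE) is a random strategy profile, drawn independently of the qualities and signals, such that no agent gains in expectation by using a fixed strategy instead. Every Bayes–Nash equilibrium (BNE) is a CCE, and a BNE exists because the game is finite. The *performance* of an equilibrium is the minimum of $\mathbb E[v(W)\mid L]/\mathrm{OPT}$ over the vectors $L\neq0$ of positive probability.

**Regret.** A *play* is any joint distribution of qualities, signals and ballots in which the signals have the prescribed distribution given $L$. The ballots may depend on anything.

A *plan* is a function $\rho_{ij}$ from agent $i$'s signals to $[-1,1]$. It prescribes a mark with mean $\rho_{ij}(S_i)$, drawn with a fresh coin. Given plans $\rho=(\rho_{ij})$, consider two sums:

- the sum, over agents $i$, of the gain in $\mathbb E[v(W)]$ if $i$ alone replaces her ballot by marks drawn from her plans;
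- the sum, over pairs $(i,j)$, of the gain if only $y_{ij}$ is replaced in this way.

The play has *regret at most $R$ against $\rho$* if at least one of these sums is at most $R$. A CCE has regret at most $0$ against all plans.

## 3 Smoothed Net Approval

**Definition 1 (SNA).** Let $\gamma=n^{-1/6}$, and define the *tally* $z\in\mathbb R^m$ by $z_j=n^{-1/2}\sum_iy_{ij}$.

- *Main stage.* With probability $1-\gamma$, select $W\in\mathcal W$ with probability proportional to $\exp(\sum_{j\in W}z_j)$.
- *Side lottery.* With probability $\gamma$, pick a project $j$ uniformly at random. Select $\{j\}$ with probability
$$\frac14\left(3+\frac{z_j}{\sqrt{1+\|z\|^2}}-\frac{\ln(1+e^{-z_j})}{\sqrt n}\right),$$
and select $\emptyset$ otherwise.

The displayed number lies in $(0,1)$ because $|z_j|\le\sqrt n$. The rule is anonymous and neutral, and it does not use the prior, the signal probabilities or the utility function. With integer costs, the usual knapsack recursion samples from it in $O(mB)$ arithmetic operations.

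**Definition 2.** Let $0<\lambda\le1\le D$. Plans $\rho$ are *$(\lambda,D)$-calibrated* if the *reference tally* $z^*_j=n^{-1/2}\sum_i\rho_{ij}(S_i)$ satisfies the following for every possible $L\ne0$:

1. $\mathbb E[z^*\mid L]$ is a positive multiple of $u$, of norm at least $\lambda\sqrt n$;
2. $\operatorname{Var}(z_j^*\mid L)\le D$ for every $j$.

The parameter $\lambda$ measures competence, and $D$ measures dependence between agents. If their signals are independent given $L$, then $D=1$ suffices. The multiple in the first condition may depend on $L$.

**Proposition 1.** *Calibrated plans exist in each of the following cases.*

*(a) Signals are bits, independent given $L$, with $\Pr[S_{ij}=1\mid L]=q_{ij}+\delta_{ij}L_j$ and $q_{ij}\in[0,1]$, and $\frac1n\sum_i|\delta_{ij}|\ge\delta$ for every $j$, where $0<\delta\le1$. Here $D=1$, and $\lambda=\delta$ for normal utility or $\lambda=\delta/\alpha$ for cost-proportional utility. Each $\rho_{ij}$ depends only on $S_{ij}$.*

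*(b) Signals are standard and increasing, and each project has at most three possible qualities. Here $D=1$, all agents use the same plans, and $\lambda$ does not depend on $n$.*

*(c) Signals are standard and increasing, and the agents are partitioned into groups of size between $\bar\ell$ and $2\bar\ell$ whose members see each other's signals. Here $D=2\bar\ell$, and $\lambda$ does not depend on $n$.*

For binary qualities, the affine form in (a) is automatic. That case lets agents differ in bias and competence, and an agent may know nothing about most projects. In (b), the value of $\lambda$ may be exponentially small in $m$. The proof is in Appendix A.

**Example 2.** In the skeptical town of Example 1, suppose that a small project makes a good impression with probability $0.2$ if it is bad and $0.4$ if it is good. The plan $\rho_{ij}=S_{ij}-0.2$ approves with probability $0.9$ after a good impression and $0.4$ after a bad one. A bad project then expects 50% approval, and a good one expects 60%.

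## 4 Performance under No-Regret Voting

Our main result says that calibrated plans only have to be *available*. The agents may vote quite differently.

**Theorem 1.** *Let $\rho$ be $(\lambda,D)$-calibrated, and set*
$$\varepsilon=\frac{100\sqrt D\,m^{17/4}}{\lambda\,n^{1/6}}.$$
*Every play of SNA with regret at most $R\ge0$ against $\rho$ satisfies*
$$\mathbb E[v(W)]\ \ge\ (1-\varepsilon)\,\mathbb E[\mathrm{OPT}]-n^{1/3}R.$$

In case (a), a number of agents polynomial in $m$, $1/\lambda$ and $1/\varepsilon$ is therefore enough, although there are exponentially many quality vectors.

*Proof sketch.* Fix the qualities. Let $H$ be the Jacobian of the funding probabilities with respect to the tally. To first order, the gains from the individual deviations add up to $u^\top H(z^*-z)$. The rule is designed to have three properties.

First, $H$ is positive semidefinite. Since $z^*$ is close to a large positive multiple of $u$, adding the reference tally helps, up to sampling error, for every quality vector at once.

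Second, the rule is almost unaffected by rescaling the tally. Hence the term $-u^\top Hz$, which accounts for withdrawing the current ballots, costs little.

Third, the side lottery keeps $u^\top Hu$ from being too small when the main stage chooses badly. Its spherical term responds unless $z$ is parallel to $u$. Its logarithmic term responds when $z$ points in the direction opposite to $u$.

A bad outcome thus creates regret, and good outcomes at other quality vectors can offset very little of it. The full proof is in Appendix B. ∎

Theorem 1 needs no common prior, so it applies to agents who learn by trial and error. Suppose that the election is held $T$ times, with the same costs, budget and signal probabilities. Before round $t$, an adversary who sees the history chooses the qualities, and fresh signals are drawn. After the round, the agents observe only the realized utility $v_t(W_t)\in[0,V]$.

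**Corollary 1.** *Assume case (a) of Proposition 1. Suppose that each agent chooses her marks by running one copy of the two-armed bandit algorithm Exp3 for each project and each value of her signal about it. Then*
$$\frac1T\sum_t\mathbb E[v_t(W_t)]\ \ge\ \frac{1-\varepsilon}{T}\sum_t\mathbb E[\mathrm{OPT}_t]-\frac{4mn^{4/3}V}{\sqrt T}.$$

*Proof.* With two arms and losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{4T\ln2}\le2\sqrt T$ against each fixed arm, even if the losses are chosen adaptively [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1]. Give a copy the loss $1-v_t(W_t)/V$ when it is used, and loss $0$ otherwise.

A uniformly random round is a play. The plan $\rho_{ij}$ depends only on $S_{ij}$, so it is a fixed mixture of arms for each of the two relevant copies. Each of the $nm$ marks therefore contributes at most $4V/\sqrt T$ to the regret. Apply Theorem 1. ∎

These agents know only $T$ and $V$. Yet together they nearly match a planner who sees the qualities before every round.

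## 5 Strategic Behavior under SNA

### 5.1 Common Utility: Every Equilibrium Is Truth-Revealing

**Corollary 2.** *Fix an environment as in case (b) or (c) of Proposition 1, with any costs and any prior, and let $n$ grow. In every CCE of SNA, and conditional on any $L$ of positive probability, a suboptimal set is selected with probability $O(n^{-1/6})$. In particular, the performance of the worst BNE tends to $1$.*

*Proof.* Theorem 1 with $R=0$ gives $\mathbb E[\mathrm{OPT}-v(W)]=O(n^{-1/6})$. This loss is nonnegative, and it is bounded below by a positive constant whenever $W$ is suboptimal. ∎

The proof also applies if a campaign gives the agents arbitrary extra information, since each agent remains free to ignore it and follow her plans. By contrast, in majority elections with private preferences, extra information can steer the equilibrium outcome at will [Heese and Lauermann, 2024].

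### 5.2 A Dissenting Minority

**Theorem 2.** *Assume case (b) of Proposition 1, and let $\varepsilon$ be as in Theorem 1. Suppose that a set $M$ of $(1+\mu)n/2$ agents, where $\mu>0$, has utility $v$. Let the other agents have arbitrary utilities depending on $W$ and $L$. Then every BNE of SNA satisfies $\mathbb E[v(W)]\ge(1-\varepsilon/\mu)\,\mathbb E[\mathrm{OPT}]$.*

For fixed $\mu$, the majority thus asymptotically obtains what it would choose with full information. The proof lets it offset the other ballots, as independent voters offset partisans in Feddersen and Pesendorfer [1996].

*Proof.* Let $\rho_j$ be the common calibrated plans. In the given BNE, let $\beta_{ij}(s)$ be the expected mark of an agent $i\notin M$ on project $j$ when her signal is $s$. Give every member of $M$ the plans
$$\rho'_j(s)=\frac1{|M|}\Big(\mu n\,\rho_j(s)-\sum_{i\notin M}\beta_{ij}(s)\Big).$$
These take values in $[-1,1]$, because $\mu n+(n-|M|)=|M|$.

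Form a reference tally from these plans and the actual ballots of the other agents. Signals are identically distributed given $L$, so the $\beta$ terms cancel in expectation. The conditional mean is therefore $\mu$ times that of the original reference tally. The $n$ summands are independent given $L$, so each coordinate has variance at most $1$.

No member of $M$ gains by switching to $\rho'$. Appendix B proves Theorem 1 for reference tallies of this form, and we apply it with $\mu\lambda$ in place of $\lambda$. ∎

## 6 Limits of Truth Revelation

In this section, a *mechanism* gives each agent a finite set of messages and maps message profiles to lotteries over $\mathcal W$. It may depend on the entire environment.

### 6.1 Unspent Budget Is Necessary

**Theorem 3.** *There is an environment with two unit-cost projects, $B=1$, independent binary qualities and standard quality dominant signals, with the following property. For every $n$, every mechanism that always funds a project has a BNE of performance at most $1/2$.*

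*Proof.* Let projects $a$ and $b$ have quality $1$ with probabilities $0.9$ and $0.1$. For both, let $Q^0=0.4$ and $Q^1=0.6$. After any signal, the expected quality of $a$ is at least $6/7$ and that of $b$ is at most $1/7$.

Choose a message profile that maximizes the probability of funding $a$, and let the agents send it regardless of their signals. A deviation can only move probability from $a$ to $b$, by an amount that does not depend on $L$. So this is a BNE. Its outcome is independent of $L$. Hence for one of $L=(1,0)$ and $L=(0,1)$, the good project is funded with probability at most $1/2$. ∎

Corollary 2 applies to this environment. The guarantee is therefore attainable in PB but not in the classical jury setting, where one of two alternatives must win.

### 6.2 Four Qualities Are Too Many

**Theorem 4.** *There is an environment with two projects, cost-proportional utility, four possible qualities per project, independent priors and standard quality dominant signals, with the following property. For every $n$, every anonymous mechanism has a CCE in which, conditional on some $L$ of positive probability, a suboptimal set is selected with probability at least $1/1600$.*

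*Proof sketch.* Suppose that every CCE is good. A separation argument, of the kind used by Nadav and Roughgarden [2010], gives a strategy $\sigma^*$ such that moving any bad symmetric profile toward $\sigma^*$ increases utility. A path that starts at a good profile and heads straight to $\sigma^*$ can then never become bad.

We construct a good starting profile in which the agents apply $\sigma^*$ to simulated signals. One fifth of the way from it to $\sigma^*$, two likely quality vectors with different optimal sets produce the same distribution of messages. This is a contradiction. The full proof is in Appendix C. ∎

## 7 Future Work

Our bounds say nothing about electorates of realistic size, and we do not know the best exponents in Theorem 1. Theorem 4 leaves open whether every *Bayes–Nash* equilibrium can be made truth-revealing with four or more qualities, and whether non-anonymous mechanisms can do better. Finally, Theorem 2 serves only a majority. A counterpart giving each like-minded group its proportional, fully informed share would connect these results with the fairness goals of PB.

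## A Proof of Proposition 1

**Case (a).** Let $\delta_j=\frac1n\sum_i|\delta_{ij}|$ and $w_{\max}=\max_jw_j$. Define
$$\rho_{ij}(S_i)=\frac{w_j\,\delta}{w_{\max}\,\delta_j}\operatorname{sgn}(\delta_{ij})\,(S_{ij}-q_{ij})\in[-1,1].$$
Then $\mathbb E[z^*\mid L]=\sqrt n\,\delta\,u/w_{\max}$. If $L\neq0$, then $\|u\|\ge\min_jw_j$, which gives the stated values of $\lambda$.

**Case (b).** For each $j$ we find affine functions $f_j,g_j:\mathbb R\to\mathbb R$ such that
$$g_j(Q_j^\ell)>0\quad\text{and}\quad f_j(Q_j^\ell)=\ell\,g_j(Q_j^\ell)\qquad\text{for all }\ell\in\mathcal L_j.$$
If there are at most two possible qualities, take $g_j=1$ and interpolate.

Otherwise, let the qualities be $\ell_1<\ell_2<\ell_3$, with signal probabilities $p_1<p_2<p_3$. Write $p_2=(1-s)p_1+sp_3$ and $\ell_2=(1-t)\ell_1+t\ell_3$, where $s,t\in(0,1)$. Set
$$g_j(p_1)=\frac{1-t}{1-s},\quad g_j(p_3)=\frac ts,\quad f_j(p_1)=\ell_1g_j(p_1),\quad f_j(p_3)=\ell_3g_j(p_3).$$
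Then $g_j(p_2)=1$ and $f_j(p_2)=\ell_2$, as required.

Now let
$$\rho_{ij}(S_i)=\eta\,w_jf_j(S_{ij})\prod_{k\ne j}g_k(S_{ik}),$$
with $\eta>0$ small enough that all values lie in $[-1,1]$. The bits are independent and the functions are affine. Hence
$$\mathbb E[z^*\mid L]=\sqrt n\,\eta\Big(\prod_kg_k(Q_k^{L_k})\Big)u.$$
There are finitely many $L$, so some $\lambda>0$ works for all $n$.

**Case (c).** Let $f_j$ be a polynomial of degree at most $\bar\ell$ with $f_j(Q_j^\ell)=\ell$ for all $\ell\in\mathcal L_j$. Replace each monomial of degree $k$ by the product of the first $k$ signals about $j$ in the agent's group. The result has conditional mean $L_j$. Multiplying it by $\eta w_j$, for a small $\eta>0$, gives plans with $\mathbb E[z^*\mid L]=\sqrt n\,\eta\,u$.

Different groups $C$ are independent given $L$. So $\operatorname{Var}(z^*_j\mid L)\le\frac1n\sum_C|C|^2\le2\bar\ell$. ∎

## B Proof of Theorem 1

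We prove the slightly more general form used in Theorem 2. Fix a set $M\subseteq[n]$ and plans for its members, and let
$$z_j^*=n^{-1/2}\Big(\sum_{i\in M}\rho_{ij}(S_i)+\sum_{i\notin M}y_{ij}\Big).$$
Assume that $z^*$ satisfies both conditions of Definition 2, and that the regret, summed over $i\in M$ only, is at most $R$. Theorem 1 is the case $M=[n]$. We may assume $\varepsilon<1$, which implies $n\ge16m^2$.

**Set-up.** Let $p_z$ be the distribution used by the main stage, and let $\mathbf 1_W$ be the indicator vector of $W$. Put $N(z)=\sqrt{1+\|z\|^2}$ and $\psi(t)=-\ln(1+e^{-t})$, so that $\psi'(t)=1/(1+e^t)$. Define
$$x^0(z)=\mathbb E_{W\sim p_z}[\mathbf 1_W],\qquad x^1(z)=\frac z{N(z)},\qquad x^2_j(z)=\frac{\psi(z_j)}{\sqrt n}.$$
The vector of funding probabilities under SNA is
$$x=(1-\gamma)x^0+\frac\gamma{4m}\big(3\cdot\mathbf 1+x^1+x^2\big),\tag{1}$$
and the expected utility at tally $z$ is $u\cdot x(z)$. The Jacobians of $x^0,x^1,x^2$ are
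$$H_0=\operatorname{Cov}_{p_z}(\mathbf 1_W),\qquad H_1=\frac1N\Big(I-\frac{zz^\top}{N^2}\Big),\qquad H_2=\frac{\operatorname{diag}(\psi'(z_j))}{\sqrt n}.$$
All three are symmetric and positive semidefinite.

In the next two lemmas, $u$ is a nonnegative unit vector, the Jacobians are evaluated at $z$, and $h_k=u^\top H_ku$. The first lemma bounds each error term by a multiple of $\sqrt{h_k}$.

**Lemma 1.** *For $k\in\{0,1,2\}$ and all $z,\xi,\Delta\in\mathbb R^m$ with $\|\Delta\|_1\le1/2$:*

*(i) $u^\top H_kz\le2m\sqrt{h_k}$;*

*(ii) $|u^\top H_k\xi|\le\sqrt m\,\|\xi\|\sqrt{h_k}$;*

*(iii) $u\cdot\big(x^k(z+\Delta)-x^k(z)\big)\ge u^\top H_k\Delta-8\|\Delta\|_1^2\sqrt{h_k}$.*

*Proof.* We use the Cauchy–Schwarz inequality $|u^\top H_k\xi|\le\sqrt{h_k}\sqrt{\xi^\top H_k\xi}$. Each $H_k$ has trace at most $m$, which gives (ii).

**Part (i).** For $k=0$, let $J=-\ln p_z(W)\ge0$, where $W\sim p_z$. Since $J+z\cdot\mathbf 1_W$ is constant, $z^\top H_0z=\operatorname{Var}J$. There are at most $2^m$ feasible sets, so $\Pr[J>m\ln2+t]\le e^{-t}$ for $t\ge0$. It follows that
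$$\sqrt{\operatorname{Var}J}\le\sqrt{\mathbb E[J^2]}\le m\ln2+\sqrt2\le2m.$$

For $k=1$, we have $z^\top H_1z=\|z\|^2/N^3\le1$.

For $k=2$, let $z^+$ be the positive part of $z$. Since $u\ge0$ and $H_2$ is diagonal, $u^\top H_2z\le u^\top H_2z^+$. Also $(z^+)^\top H_2z^+\le m$, because $t^2\le1+e^t$ for $t\ge0$.

**Part (iii).** Let $\phi(s)=u\cdot x^k(z+s\Delta)$. By Taylor's theorem, it suffices to show that $|\phi''(s)|\le16\|\Delta\|_1^2\sqrt{h_k}$ for $s\in[0,1]$. Write $\zeta=z+s\Delta$.

For $k=0$, let $U=u\cdot\mathbf 1_W$ and $Y=\Delta\cdot\mathbf 1_W$. With expectations taken under $p_\zeta$,
$$\phi''(s)=\mathbb E\big[(U-\mathbb EU)(Y-\mathbb EY)^2\big].$$
The values of $Y$ lie in an interval of length $\|\Delta\|_1$. This gives both $|\phi''(s)|\le\|\Delta\|_1^2\sqrt{\operatorname{Var}_{p_\zeta}U}$ and $p_\zeta\le e^{1/2}p_z$. The claim follows from
$$\operatorname{Var}_{p_\zeta}U\le\mathbb E_{p_\zeta}\big[(U-\mathbb E_{p_z}U)^2\big]\le e^{1/2}h_0.$$

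For $k=1$, differentiation gives
$$\phi''(s)=-\frac{2(u\cdot\Delta)(\zeta\cdot\Delta)}{N(\zeta)^3}+\frac{u\cdot\zeta}{N(\zeta)^3}\left(\frac{3(\zeta\cdot\Delta)^2}{N(\zeta)^2}-\|\Delta\|^2\right).$$
Each of the two terms has absolute value at most $2\|\Delta\|^2/N(\zeta)^2$. Since $N(\zeta)\ge N(z)-\frac12\ge N(z)/2$, we get $|\phi''(s)|\le16\|\Delta\|^2/N(z)^2$. Finally, with $N=N(z)$, we have $h_1\ge(1-\|z\|^2/N^2)/N=N^{-3}$. Hence $N^{-2}\le\sqrt{h_1}$.

For $k=2$, we have $|\psi''(\zeta_j)|\le\psi'(\zeta_j)\le e^{1/2}\psi'(z_j)$. Also $u_j\psi'(z_j)/\sqrt n\le\sqrt{h_2}$, because $\psi'(z_j)/\sqrt n\le1$. Therefore $|\phi''(s)|\le e^{1/2}\|\Delta\|^2\sqrt{h_2}$. ∎

The second lemma shows that the side lottery responds whenever the main stage loses utility.

**Lemma 2.** *Suppose that $|z_j|\le\sqrt n$ for all $j$, and let $d=\max_{W\in\mathcal W}u\cdot\mathbf 1_W-u\cdot x^0(z)\ge0$. Then*
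$$d^2\le2m^{5/2}\sqrt n\,(h_1+h_2).$$

*Proof.* Let $t=(u\cdot z)/N^2$. Expanding the square shows that
$$\|u-tz\|^2+t^2=1-\frac{(u\cdot z)^2}{N^2}=Nh_1.\tag{2}$$

*Case 1: $t\ge0$.* For every $W\in\mathcal W$,
$$z\cdot\mathbf 1_W\le\ln\sum_{W'\in\mathcal W}e^{z\cdot\mathbf 1_{W'}}=z\cdot x^0+\operatorname{Entropy}(p_z)\le z\cdot x^0+m\ln2.$$
Write $u=(u-tz)+tz$ and use $\|\mathbf 1_W-x^0\|\le\sqrt m$. This gives
$$d\le\sqrt m\,\|u-tz\|+t\,m\ln2.$$
By Cauchy–Schwarz, (2) and $m\ge2$, we obtain $d^2\le\big(m+(m\ln2)^2\big)Nh_1\le m^2Nh_1$.

*Case 2: $t<0$.* If $z_j>0$, then $u_j-tz_j\ge u_j\ge0$. So (2) gives $Nh_1\ge\sum_{j:z_j>0}u_j^2$. If $z_j\le0$, then $\psi'(z_j)\ge1/2$. So $2\sqrt n\,h_2\ge\sum_{j:z_j\le0}u_j^2$. Adding these gives $Nh_1+2\sqrt n\,h_2\ge1$, while $d\le\sqrt m$.

In both cases $d^2\le m^2(Nh_1+2\sqrt n\,h_2)$. The lemma follows from $N\le2\sqrt{mn}$. ∎

**Summing the deviations.** Fix a realization of the qualities, signals and ballots with $u\neq0$. Gains and losses are linear in the scale of $u$, so for now we rescale to $\|u\|=1$. Put
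$$\Lambda=\lambda\sqrt n,\qquad\xi=z^*-\mathbb E[z^*\mid L],\qquad K=33m^2+\sqrt m\,\|\xi\|.$$
By calibration, $z^*=\Lambda'u+\xi$ for some $\Lambda'\ge\Lambda$.

Consider the replacements, of ballots or of marks, for which the regret bound holds. Each moves the tally by a vector $\Delta$ with $\|\Delta\|_1\le2m/\sqrt n\le1/2$. The sum of $\|\Delta\|_1^2$ over all replacements is at most $4m^2$ for ballots, and at most $4m$ for marks. In both cases, the sum of the vectors $\Delta$ has mean $z^*-z$ over the fresh coins.

Let $G_k$ be the sum of the resulting changes in $u\cdot x^k$, averaged over these coins. Define $G$ in the same way for $u\cdot x$. By Lemma 1,
$$G_k\ \ge\ u^\top H_k(z^*-z)-32m^2\sqrt{h_k}\ \ge\ \Lambda h_k-K\sqrt{h_k}\ \ge\ \frac\Lambda2h_k-\frac{K^2}{2\Lambda}.$$
The weights of $x^0,x^1,x^2$ in (1) add up to at most $1$. Using $h_0\ge0$ and Lemma 2, we get
$$G\ \ge\ \frac{\gamma\Lambda}{8m}(h_1+h_2)-\frac{K^2}{2\Lambda}\ \ge\ \kappa d^2-\frac{K^2}{2\Lambda},\qquad\text{where }\kappa=\frac{\gamma\lambda}{16m^{7/2}}.\tag{3}$$

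**Taking expectations.** Calibration gives $\mathbb E[\|\xi\|^2\mid L]\le Dm$. Hence
$$\mathbb E[K^2\mid L]\le\big(33m^2+m\sqrt D\big)^2\le34^2Dm^4.$$
Let $\theta=97\sqrt D\,m^{15/4}/(\lambda n^{1/6})$. Since $8\cdot34^2\le97^2$ and $\gamma\sqrt n=n^{1/3}$, we have $\mathbb E[K^2\mid L]/(2\Lambda)\le\kappa\theta^2$. Now (3) and the inequality $d^2-\theta^2\ge2\theta(d-\theta)$ give
$$\mathbb E[G\mid L]\ \ge\ 2\kappa\theta\,\big(\mathbb E[d\mid L]-\theta\big).$$

We return to the original scale of $u$, where $d=\mathrm{OPT}-u\cdot x^0(z)$. The last inequality becomes
$$\mathbb E[d\mid L]\ \le\ \theta\|u\|+\frac{\mathbb E[G\mid L]}{2\kappa\theta},$$
and this also holds when $u=0$.

Average over $L$. We have $\mathbb E[G]\le R$ by assumption, $\|u\|\le\sqrt m\,\mathrm{OPT}$, and $2\kappa\theta\ge n^{-1/3}$. Therefore
$$\mathbb E[d]\le\theta\sqrt m\,\mathbb E[\mathrm{OPT}]+n^{1/3}R.$$
The side lottery yields nonnegative utility, so
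$$\mathbb E[v(W)]\ \ge\ (1-\gamma)\,\mathbb E[\mathrm{OPT}-d]\ \ge\ (1-\gamma-\theta\sqrt m)\,\mathbb E[\mathrm{OPT}]-n^{1/3}R.$$
Since $\gamma+\theta\sqrt m\le\varepsilon$, the proof is complete. ∎

## C Proof of Theorem 4

**Construction.** Let $c_a=1$ and $c_b=B=4$, so that at most one project can be funded. Each project has an index in $\{1,2,3,4\}$, which determines its quality and signal probability.

| Index | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Quality and utility of $a$ | 5 | 7 | 13 | 15 |
| Signal probability of $a$ | 0.54 | 0.66 | 0.74 | 0.86 |
| Quality of $b$ | 1 | 2 | 3 | 4 |
| Utility of $b$ | 4 | 8 | 12 | 16 |
| Signal probability of $b$ | 0.10 | 0.25 | 0.35 | 0.50 |
| Prior probability | 0.499 | 0.001 | 0.001 | 0.499 |

The two indices are independent, and the signals are quality dominant. A *state* is the pair of indices of $a$ and $b$. In each of the 16 states the optimal set is unique, and any other set loses between $1$ and $16$.

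The *corner* states are those in $\{1,4\}^2$. The other states have total probability at most $0.004$. In a corner state, $a$ is optimal if $b$ has index $1$, and $b$ is optimal if it has index $4$. In state $(2,2)$ project $b$ is optimal, and in state $(3,3)$ project $a$ is optimal.

Let $P_k$ be the distribution of an agent's signal $(S_{ia},S_{ib})$ in state $(k,k)$. In the order $11,10,01,00$,
$$\begin{aligned}P_1&=(.054,\,.486,\,.046,\,.414),&P_2&=(.165,\,.495,\,.085,\,.255),\\P_3&=(.259,\,.481,\,.091,\,.169),&P_4&=(.430,\,.430,\,.070,\,.070).\end{aligned}$$
These satisfy
$$\tfrac45P_3+\tfrac15P_1=\tfrac45P_2+\tfrac15P_4.\tag{4}$$

**An improving strategy.** Fix $n$ and an anonymous mechanism. Call a strategy $\sigma$ *bad* if, when all agents use it, the mechanism errs with probability at least $1/100$ in some state. The bad strategies form a compact set. A strategy that is not bad has expected loss below $0.16$.

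Suppose that drawing a bad strategy from some finitely supported distribution, and recommending it to everyone, is a CCE. Its error probabilities in the 16 states add up to at least $1/100$, so the theorem holds. Assume, for a contradiction, that no such CCE exists.

Let $g(\tau,\sigma)$ be the gain of one agent who switches to $\tau$ when everyone uses $\sigma$. By anonymity, it is the same for all agents. For each bad $\sigma$, form the vector $(g(\tau,\sigma))_\tau$, indexed by the pure strategies $\tau$. The convex hull of these vectors is compact. By assumption, it is disjoint from the nonpositive orthant. A separating hyperplane therefore gives a mixture $\sigma^*$ of pure strategies such that
$$g(\sigma^*,\sigma)>0\quad\text{for every bad }\sigma.\tag{5}$$
Since $g(\sigma^*,\sigma^*)=0$, the strategy $\sigma^*$ is not bad.

**A good starting point.** The vectors
$$T_0=\tfrac14(5P_3-P_2),\qquad T_1=\tfrac14(9P_2-5P_3)$$
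are probability distributions. They satisfy $0.9\,T_0+0.1\,T_1=P_3$ and $0.5\,T_0+0.5\,T_1=P_2$.

Let $\sigma_0$ be the strategy that draws a simulated signal from $T_{S_{ib}}$ and applies $\sigma^*$ to it. If $b$ has index $1$, the messages are distributed as under $\sigma^*$ in state $(3,3)$. Then $a$ is funded with probability above $0.99$. If $b$ has index $4$, they are distributed as in state $(2,2)$, and $b$ is funded with probability above $0.99$. These are the optimal choices in the corner states. The expected loss under $\sigma_0$ is therefore at most $16(0.01+0.004)=0.224$.

**The contradiction.** Let $\sigma_t=(1-t)\sigma_0+t\sigma^*$, and let $F(t)$ be the expected loss when everyone uses $\sigma_t$. Expected loss is multilinear and symmetric in the agents' strategies, so
$$F'(t)=-\frac n{1-t}\,g(\sigma^*,\sigma_t)\qquad\text{for }0\le t<1.$$
Whenever $F(t)\ge0.16$, the strategy $\sigma_t$ is bad, and (5) gives $F'(t)<0$. Since $F(0)\le0.224$, it follows that $F(1/5)\le0.224$.

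By (4), however, the messages under $\sigma_{1/5}$ have the same distribution in states $(1,1)$ and $(4,4)$. These states have different optimal sets, so their error probabilities add up to at least $1$. Hence $F(1/5)\ge0.499^2>0.224$, a contradiction. ∎
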